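\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Tight Bounds for Trace-Bounded Large Margin Gaussian
Classification with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier trained on personal records must give up some accuracy to
protect them. We determine this cost, up to logarithmic factors, for
large margin Gaussian classifiers under pure $\epsilon$-differential
privacy. There are $C$ classes and $n$ unit-length instances in
$\mR^d$. The learner competes with classifiers whose inverse
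covariances have total trace $R\ge C$, and may itself use total trace
$T\ge R$. The optimal excess fraction of margin errors on the training
data is $D/(\epsilon n)$, capped at one, where
\[ D=\min\Bigl\{Cd^2,\ \min\{R^2,R\sqrt d\}+d\,C^{1/3}R^{5/3}/T\Bigr\}. \]
We also determine the optimal true excess risk. For $T=R$, constant
accuracy takes $\tilde\Theta(\min\{Cd^2,dC^{1/3}R^{2/3}\}/\epsilon)$
instances. The lower bound hides a rigid sign matrix in a random
subspace, and the upper bound rests on a short randomized code for
positive semidefinite matrices.
\end{abstract}

\section{Introduction}

When the parameters of a classifier are published, they can disclose
the records on which it was trained. Differential privacy~\cite{DMNS06}
limits this disclosure by limiting the influence of each record. Anyone
who adopts it needs to know how much accuracy will be lost, and whether
a better algorithm could have lost less.

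Pathak and Raj~\cite{PR10} raised this question for the large margin
Gaussian classifiers of Sha and Saul~\cite{SS06}. These describe each
of $C$ classes by an ellipsoid in $\mR^d$ and are regularized by the
total trace of the inverse covariances. Pathak and Raj state excess
risk bounds that grow as $Cd^4$. They suggest that margin theory should
give tighter ones, since a large margin ought to absorb perturbation.

In this paper we find out how much the margin can give. A margin is
meaningful only relative to the size of the parameters, so we track the
total trace $R$ of the best classifier and the total trace $T$ of the
released one. Put
\begin{equation}\label{eq:D}
D_0=\min\{Cd^2,R^2,R\sqrt d\},\quad
D_1=\frac{d\,C^{1/3}R^{5/3}}{T},\quad
D=\min\{Cd^2,D_0+D_1\}.
\end{equation}
We prove that the optimal empirical and true excess margin errors are
\[
\tilde\Theta\Bigl(\min\Bigl\{1,\frac{D}{\epsilon n}\Bigr\}\Bigr)
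\qquad\text{and}\qquad
\tilde\Theta\Bigl(\min\Bigl\{1,\sqrt{\frac{D_0}{n}}
+\frac{D}{\epsilon n}\Bigr\}\Bigr).
\]
The tilde hides at most three factors of $\log(ndR)$, all in the upper
bounds. The main new phenomenon is the term $D_1$. When $T=R$, a
private learner has to locate about $(R/C)^{2/3}$ directions for each
class, and pays $d/\epsilon$ instances for each direction. This cost
falls in inverse proportion to the trace that the learner may use.

\section{Differential Privacy}

A dataset $S$ is a list of $n$ labeled instances. We call two datasets
\emph{adjacent} if they disagree in at most one position.

\begin{definition}
An algorithm $\cA$ is $\epsilon$-differentially private if
$\Pr[\cA(S)\in O]\le e^{\epsilon}\Pr[\cA(S')\in O]$ whenever $S,S'$
are adjacent and $O$ is a measurable set of outputs.
\end{definition}

We use three standard facts. First, for datasets that disagree in $k$
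positions the inequality holds with $e^{k\epsilon}$ (\emph{group
privacy}).

Second, let $\ell\ge0$ be a loss and let $S=(s_1,\dots,s_n)$ and $s$ be
iid. Replacing $s_i$ by $s$ and using exchangeability gives
\begin{equation}\label{eq:stab}
\mE\,\ell(\cA(S),s)\le e^{\epsilon}\,\mE\,\frac1n\sum_i\ell(\cA(S),s_i).
\end{equation}

Third, suppose that a cost $u$ on a finite set $\cF$ changes by at most
$\Delta$ between adjacent datasets. The \emph{exponential
mechanism}~\cite{MT07} samples an element with probability proportional
to $\exp(-\epsilon u/(2\Delta))$. It is $\epsilon$-differentially
private, and with probability at least $1-\beta$ its cost exceeds the
minimum by at most $(2\Delta/\epsilon)\ln(|\cF|/\beta)$.

\subsection{Related Work}

Private learning with a margin has mostly been studied for halfspaces.
Nguyen, Ullman and Zakynthinou~\cite{NUZ20} show that at margin
$\gamma$ about $1/(\gamma^2\epsilon)$ instances suffice, and are needed
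in high dimension. Bassily, Mohri and Suresh~\cite{BMS22} and Wang,
Zhu and Wang~\cite{WZW25} treat non-separable data. For two centered
Gaussian classes, the map $x\mapsto xx^T$ turns these results into a
bound of $\tilde O(R^2/\epsilon)$ instances, which does not respect a
trace budget. The closest result to ours is that of Ghazi,
\emph{et al.}~\cite{GKMN21}: a purely private halfspace learner that
retains the margin needs $\Omega(d/\epsilon)$ instances.

For matrices, the exponential mechanism over low rank candidates, in
the spirit of Kapralov and Talwar~\cite{KT13}, needs
$\tilde O(Rd/\epsilon)$ instances, because only $O(R)$ eigenvalues
exceed a constant. The same order $Rd$ arises for linear objectives
from optimal covariance release~\cite{DNM26}. Under the weaker
$(\epsilon,\delta)$ notion of privacy, mirror descent on a trace norm
ball has excess risk $\tilde O(R\sqrt d/(\epsilon n))$~\cite{TTZ14}.
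Chu and Zhang~\cite{CZ26} bound the number of constraints that a
private semidefinite program solver must violate. Their lower bound is
linear in the number of variables, for general constraints with small
slack. The shattering construction behind the term $R\sqrt d$ is known
from matrix prediction~\cite{HKS12}. For $C=2$ and $T=R=\sqrt d$, these
methods place the purely private sample size between $d/\epsilon$ and
$d^{3/2}/\epsilon$. We show that it is $d^{4/3}/\epsilon$, up to
logarithms.

Several of our tools are borrowed. Private selection from a random
family is due to Beimel, Nissim and Stemmer~\cite{BNS13}. Our code
combines randomized rank reduction~\cite{SYZ08}, separate treatment of
the large eigenvalues as in trace estimation~\cite{MMMW21}, and a
one-bit inner product sketch~\cite{ZDH24}. The lower bound is an
averaged packing argument~\cite{HT10}. It uses the counting of low rank
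sign patterns~\cite{AFR85,SAJ04} and a comparison of random frames with
Gaussian matrices~\cite{Tropp12}.

\section{Large Margin Gaussian Classifiers}

Instances are unit vectors $x\in\mR^d$ with labels
$y\in\{1,\dots,C\}$. Data in the unit ball can be brought to this form
by appending the feature $\sqrt{1-\|x\|^2}$. A \emph{Gaussian
classifier} $\Phi$ has, for each class $c$, a positive semidefinite
matrix $\Psi_c$, a centroid $\mu_c$ and an offset $\theta_c\ge0$. It
predicts the class with the least score
\[ q_c(x)=(x-\mu_c)^T\Psi_c(x-\mu_c)+\theta_c. \]
Its \emph{margin} and its \emph{total trace} are
\[ M_\Phi(x,y)=\min_{c\ne y}q_c(x)-q_y(x),\qquad
\Tr(\Phi)=\sum_c\tr\Psi_c. \]
The margin of any other tuple of $C$ scores is defined in the same way.
The training objective in~\cite{PR10}, before smoothing, is
\[ J(\Phi)=\sum_i\sum_{c\ne y_i}[1+q_{y_i}(x_i)-q_c(x_i)]_+
+\lambda\Tr(\Phi). \]

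The regularizer does not constrain the centroids. The usual packing
argument for thresholds (see~\cite{CH11}) shows that the centroids of
the competitor must be bounded.

\begin{proposition}
Let $C=2$, $d\ge2$, and let $n$ be even. For every
$\epsilon$-differentially private $\cA$ there is a dataset $S$ on which
$\inf J=0$, while $J(\cA(S))\ge n/2$ with probability at least $0.99$.
\end{proposition}
\begin{proof}
Take $N$ disjoint arcs of a great circle. Let $S_j$ consist of $n/2$
copies of each endpoint of the $j$th arc, with opposite labels. An
affine function separates $S_j$ with margin one. It can be written as
$q_2-q_1$ with $\Psi_1=\Psi_2=\eta I$ for any $\eta>0$, so $\inf J=0$.
On the circle, $q_2-q_1$ is always a trigonometric polynomial of degree
at most two. Hence any classifier is correct on at most four of the
$S_j$. By group privacy,
$\sum_j\Pr[\cA(S_j)\text{ is correct on }S_j]\le4e^{\epsilon n}$.
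Take $N\ge400e^{\epsilon n}$. \qed
\end{proof}

Thus no private algorithm obeys a bound on $J-\inf J$ that is
independent of $n$, as in Theorem~2 of~\cite{PR10}. The proof there
uses strong convexity of the objective. This fails with or without
smoothing, since the objective is affine along any direction that adds
the same quadratic to every score.

We therefore compete with
\[ \cG(R)=\{\Phi:\ \Tr(\Phi)\le R,\ \|\mu_c\|\le1\text{ for all }c\}. \]
The released classifier may have arbitrary centroids and offsets, but
its total trace is limited to $T$. Let $\err_\gamma(\Phi,S)$ be the
fraction of $S$ with margin less than $\gamma$, and let
$\err_\gamma(\Phi,P)$ be the corresponding probability under a
distribution $P$. The \emph{empirical} and \emph{true excess risks} are
\begin{align*}
\cE_S(\Phi)&=\err_{1/2}(\Phi,S)-\min_{\Phi^*\in\cG(R)}\err_1(\Phi^*,S),\\
\cE_P(\Phi)&=\err_{1/2}(\Phi,P)-\inf_{\Phi^*\in\cG(R)}\err_1(\Phi^*,P).
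\end{align*}
From now on we assume
\[ C\ge2,\quad d\ge40\ln C,\quad T\ge R\ge\max\{C,54\},\quad
0<\epsilon\le1. \]
All constants in $O$, $\Omega$ and $\Theta$ are absolute. For matrices,
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator,
Frobenius and trace norms.

\section{Differentially Private Gaussian Classifiers with a Trace Budget}
\label{sec:alg}

Our algorithm selects among classifiers that have short descriptions in
a random code. Given a failure probability $\beta\in(0,1)$, let
\[ L=\lceil K_1\ln(ndR/\beta)\rceil,\qquad\zeta=(dRL)^{-4}. \]
Here $K_1$, and $K_2$ below, are sufficiently large absolute constants.
A \emph{grid number} is a multiple of $\zeta$ in $[-10R,10R]$, and
takes $O(L)$ bits to write.

For each class $c$ and each $i\ge0$, draw an independent $d\times d$
standard Gaussian matrix $G_{c,i}$. A codeword describes a tuple $f$ of
scores
\[ f_c(x)=\sum_{i=1}^{k_c}(z_{c,i}^Tx)^2+z_{c,0}^Tx+\kappa_c. \]
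It lists each $k_c$, each grid number $\kappa_c$, and each vector
$z_{c,i}$ in one of two forms. An \emph{explicit} vector is a list of
$d$ grid numbers. A \emph{sketched} vector is $\alpha G^Ts$, where
$\alpha$ is a grid number, $s\in\{\pm1\}^m$ for some $m<d$, and $G$
consists of the first $m$ rows of $G_{c,i}$. The two forms take $O(Ld)$
and $m+O(L)$ bits. The \emph{weight} of $f$ is
$\sum_c\sum_{i\ge1}\|z_{c,i}\|^2$.

Let $\cF_0$ be the set of tuples described by at most $K_2L^3D_0$ bits.
Let $\cF_1$ be the set of tuples of weight at most $T$ described by at
most $K_2L^3D$ bits. Both contain the zero tuple. For a pair
$(f,g)\in\cF_0\times\cF_1$ define
\[ u(f,g)=\Pr\nolimits_S\bigl[M_f<\tfrac78\bigr]
+2\Pr\nolimits_S\bigl[M_f\ge\tfrac78,\ M_g<\tfrac58\bigr], \]
where $\Pr_S$ is the frequency in $S$. We sample a pair with
probability proportional to $\exp(-\epsilon n\,u(f,g)/4)$ and release
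the classifier $\Phi^p$ with scores
\begin{equation}\label{eq:out}
q_c(x)=\frac45\,g_c(x)+\frac{T}{5Cd}\|x\|^2+\kappa .
\end{equation}
The common constant $\kappa$ is the least one that makes every $q_c$
nonnegative on $\mR^d$. The tuple $f$ is discarded. Its purpose is to
make the sampling error depend on $D_0$ rather than $D$.

\section{Theoretical Analysis}

\subsection{Proof of Differential Privacy}

\begin{theorem}
The algorithm is $\epsilon$-differentially private, and $\Phi^p$ is
always a Gaussian classifier with $\Tr(\Phi^p)\le T$.
\end{theorem}
\begin{proof}
The matrices $G_{c,i}$ are independent of the data. Each instance
contributes $0$, $1/n$ or $2/n$ to $u$. For fixed matrices the
algorithm is therefore an exponential mechanism with $\Delta=2/n$.
Each quadratic part in \eqref{eq:out} is positive definite, so
completing the square gives a centroid and a nonnegative offset. The
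total trace is at most $4T/5+T/5$. \qed
\end{proof}

\subsection{Analysis of Excess Error}

The accuracy of the algorithm rests on Lemma~\ref{lem:code} in the
appendix, which shows that the code contains a good pair.

\begin{theorem}\label{thm:emp}
For every dataset $S$, with probability at least $1-\beta$,
\[ \cE_S(\Phi^p)\le O\Bigl(\frac{L^3D}{\epsilon n}\Bigr). \]
\end{theorem}
\begin{proof}
We have $\ln(|\cF_0||\cF_1|)=O(L^3D)$. By Lemma~\ref{lem:code} and the
guarantee of the exponential mechanism, with probability at least
$1-\beta/2$ the sampled pair satisfies
\begin{equation}\label{eq:u}
u(f,g)\le\min_{\Phi^*\in\cG(R)}\err_1(\Phi^*,S)
+O\Bigl(\frac{L^3D}{\epsilon n}\Bigr).
\end{equation}
Since $M_{\Phi^p}=\frac45M_g$, we have
$\err_{1/2}(\Phi^p,S)=\Pr_S[M_g<\frac58]\le u(f,g)$. \qed
\end{proof}

The same pair also performs well on new data.

\begin{theorem}\label{thm:true}
For every distribution $P$ and $S\sim P^n$, with probability at least
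$1-\beta$,
\[ \cE_P(\Phi^p)\le O\Bigl(\sqrt{\frac{L^3D_0}{n}}
+\frac{L^3D}{\epsilon n}\Bigr). \]
\end{theorem}
\begin{proof}
The two families are independent of $S$. Apply Hoeffding's inequality
with a union bound over $\cF_0$, and the multiplicative Chernoff bound
with a union bound over $\cF_0\times\cF_1$. With probability at least
$1-\beta/4$, every pair satisfies
\begin{align*}
\Pr\nolimits_P[M_f<\tfrac78]
&\le\Pr\nolimits_S[M_f<\tfrac78]+O\bigl(\sqrt{L^3D_0/n}\bigr),\\
\Pr\nolimits_P[M_f\ge\tfrac78,M_g<\tfrac58]
&\le2\Pr\nolimits_S[M_f\ge\tfrac78,M_g<\tfrac58]+O(L^3D/n).
\end{align*}
For the sampled pair, the left sides add up to at least
$\err_{1/2}(\Phi^p,P)$, and the empirical terms add up to $u(f,g)$.
Fix $\Phi^*\in\cG(R)$ whose error $\err_1(\Phi^*,P)$ is within $1/n$ of
the infimum. With probability at least $1-\beta/4$ we have
$\err_1(\Phi^*,S)\le\err_1(\Phi^*,P)+\sqrt{L/n}$. Now use
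\eqref{eq:u}. \qed
\end{proof}

\subsection{Lower Bound on Excess Error}\label{sec:lower}

We now show that both bounds are optimal apart from the powers of $L$.
All the hard distributions come from one construction.

Split $\mR^d$ orthogonally into the span of a unit vector $e_0$, a
subspace $H$ of dimension $d'=\lfloor d/2\rfloor$, and a remainder of
dimension at least $16\ln C$. Let $p,a,b$ be positive integers with
\begin{equation}\label{eq:budget}
2p\le C,\qquad a+b\le d',\qquad 54\,p\,a\sqrt b\le R.
\end{equation}
In the remainder, fix unit vectors $\nu_1,\dots,\nu_p$ with pairwise
inner products at most $1/2$. They exist because a pair of normalized
random sign vectors violates this condition with probability at most
$C^{-2}$.

The data form $p$ \emph{blocks}. Block $k$ has a sign matrix
$Y\in\{\pm1\}^{a\times b}$ and an orthonormal frame
$Q_k=(u_1,\dots,u_a,v_1,\dots,v_b)$ in $H$. Its \emph{cell} $(i,j)$
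consists of the four instances
\[ x=\frac{\nu_k+su_i+s'v_j}{\sqrt3},\qquad s,s'\in\{\pm1\}, \]
labeled $2k$ if $ss'Y_{ij}=1$ and $2k-1$ otherwise. The distribution
$P$ spreads mass $\eta$ uniformly over these $4pab$ instances, and puts
mass $1-\eta$ on the \emph{filler} $(e_0,1)$. A classifier \emph{fits}
a cell if it has margin at least $1/2$ on all four instances. By
Lemma~\ref{lem:cells}, some member of $\cG(R)$ has margin at least one
on the whole support of $P$. We call data with this property
\emph{separable}.

\begin{theorem}\label{thm:lower}
Let $\cA$ be an $\epsilon$-differentially private algorithm that
returns Gaussian classifiers, with $\mE\Tr(\cA(S))\le T$ for every $S$.
\begin{enumerate}
\item[(a)] Some separable distribution $P$ has
$\mE\,\cE_P(\cA(S))=\Omega(\min\{1,D/(\epsilon n)\})$ for $S\sim P^n$.
\item[(b)] Some separable dataset $S$ has
$\mE\,\cE_S(\cA(S))=\Omega(\min\{1,D/(\epsilon n)\})$.
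\item[(c)] Some distribution $P$ has
$\mE\,\cE_P(\cA(S))=\Omega(\min\{1,\sqrt{D_0/n}\})$ for $S\sim P^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We choose $P$ at random and bound the average error. In the first two
steps, the sample is generated from $n$ iid \emph{addresses}, each of
which is the filler or a tuple $(k,i,j,s,s')$. The addresses are
independent of the frames and the signs.

\smallskip\noindent\emph{Step 1: unknown signs.} Take
\[ b=\min\Bigl\{\Bigl\lfloor\frac{d'}2\Bigr\rfloor,
\Bigl\lfloor\frac{R^2}{54^2}\Bigr\rfloor\Bigr\},\quad
l=\Bigl\lfloor\frac{R}{54\sqrt b}\Bigr\rfloor,\quad
a=\min\{b,l\},\quad
p=\min\Bigl\{\Bigl\lfloor\frac C2\Bigr\rfloor,
\Bigl\lfloor\frac la\Bigr\rfloor\Bigr\}. \]
Then \eqref{eq:budget} holds and $pa\ge\min\{Cb/3,l/2\}$. Let $N=pab$
be the number of cells. If $b=\lfloor d'/2\rfloor$, then
$N=\Omega(\min\{Cd^2,R\sqrt d\})$. Otherwise $N\ge b=\Omega(R^2)$. In
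both cases $N=\Omega(D_0)$.

Fix the frames, choose the $N$ signs independently and uniformly, and
let $\eta=\min\{1,N/(2\epsilon n)\}$. By Markov's inequality, a given
cell receives at most $1/\epsilon$ addresses with probability at least
$1/2$. Condition on such addresses and on all the other signs. The two
values of the remaining sign give datasets that disagree in at most
$1/\epsilon$ positions, and no classifier fits the cell under both
values. By group privacy, the two probabilities of not fitting it add
up to at least $1/e$. So each cell is unfitted with probability at
least $1/(4e)$, and
\begin{equation}\label{eq:lb0}
\mE\,\err_{1/2}(\cA(S),P)\ge\frac{\eta}{16e}
=\Omega\Bigl(\min\Bigl\{1,\frac{D_0}{\epsilon n}\Bigr\}\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: unknown frames.} Now take
\[ p=\min\Bigl\{\Bigl\lfloor\frac C2\Bigr\rfloor,
\Bigl\lfloor\frac R{54}\Bigr\rfloor\Bigr\},\quad
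r=\Bigl\lfloor\Bigl(\frac{R}{54p}\Bigr)^{2/3}\Bigr\rfloor,\quad
t=\frac{2T}{p},\quad
\Lambda=\frac{d'r^{5/2}}{10^6\,t}. \]
Since $R\ge\max\{C,54\}$, we have $p=\Theta(C)$,
$r=\Theta((R/C)^{2/3})$ and $p\Lambda=\Theta(D_1)$.

Suppose first that $\Lambda<5r^2$. Then
$\min\{Cd^2,D_1\}=O(p\min\{d,r\}^2)$. The quantity $p\min\{d,r\}^2$ is
at most $Cd^2$, at most $pr^{3/2}\sqrt d\le R\sqrt d$, and at most
$(pr^{3/2})^2\le R^2$. Hence $D=O(D_0)$, and \eqref{eq:lb0} proves (a).

Suppose instead that $\Lambda\ge5r^2$. Then $t\le d'\sqrt r/1600$. Also
$t\ge2R/p\ge r^{3/2}$, so $d'\ge8r$, and \eqref{eq:budget} holds with
$a=b=r$. Give every block the sign matrix of Lemma~\ref{lem:rigid}.
Choose the frames $Q_1,\dots,Q_p$ independently and uniformly, and let
$\eta=\min\{1,p\Lambda/(16\epsilon n)\}$.

Call block $k$ \emph{cheap} for a classifier if
$\tr\Psi_{2k-1}+\tr\Psi_{2k}\le t$. Call it \emph{solved} if it is
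cheap and at least $7/8$ of its cells are fitted. By
Lemmas~\ref{lem:cells} and~\ref{lem:hidden}, a classifier that is
independent of $Q_k$ solves block $k$ with probability at most
$e^{-\Lambda}$.

Let $n_k$ be the number of addresses in block $k$. Form $S^{(k)}$ by
replacing these $n_k$ instances with the filler. Then $\cA(S^{(k)})$ is
independent of $Q_k$. Since $\mE n_k\le\Lambda/(16\epsilon)$, group
privacy gives
\[ \Pr[\cA(S)\text{ solves block }k]
\le\Pr\Bigl[n_k>\frac{\Lambda}{2\epsilon}\Bigr]+e^{\Lambda/2}e^{-\Lambda}
\le\frac18+e^{-5/2}<\frac14. \]
The expected number of blocks that are not cheap is at most $T/t=p/2$.
So, in expectation, at least $p/4$ blocks are cheap and unsolved. In
each of these, at least $1/32$ of the instances have margin below
$1/2$. Therefore
\[ \mE\,\err_{1/2}(\cA(S),P)\ge\frac{\eta}{128}
=\Omega\Bigl(\min\Bigl\{1,\frac{D_1}{\epsilon n}\Bigr\}\Bigr). \]
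Together with \eqref{eq:lb0} and $D\le D_0+D_1$, this proves (a).
Part (b) follows from (a) and \eqref{eq:stab}.

\smallskip\noindent\emph{Step 3: noisy labels.} Part (c) is the
classical argument for a shattered set. Use the cells and random signs
of Step~1, and draw $x$ uniformly from $N$ instances, one from each
cell. Keep its label with probability $\frac12+\gamma$, and otherwise
use the other label of its block, where
$\gamma=\frac18\min\{1,\sqrt{N/n}\}$. Some member of $\cG(R)$ has
$\err_1=\frac12-\gamma$.

Flipping one sign changes the law of $S$ by Kullback--Leibler
divergence at most $16\gamma^2n/N\le1/4$, hence by total variation less
than $1/2$. At each instance, $\cA(S)$ therefore misses margin $1/2$ on
the likelier label with probability at least $1/4$. Its conditional
error is then at least $\frac12+\gamma$, and it is never below
$\frac12-\gamma$. The expected excess is at least $\gamma/2$. \qed
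\end{proof}

When the released classifier must be as well regularized as its
competitor, so that $T=R$, we have
$D=\Theta(\min\{Cd^2,dC^{1/3}R^{2/3}\})$. The margin then improves on
the parameter count exactly when $R\ll Cd^{3/2}$. In that range, at
fixed total trace, the number of classes enters only through its cube
root. In high dimension, $d\ge R^2$, the dimension-free value
$D=O(R^2)$ is reached exactly when $T=\Omega(d\,(C/R)^{1/3})$.

\section{Conclusion}

We have determined the empirical and true excess margin error of purely
private large margin Gaussian classification, up to logarithmic
factors, jointly in $n$, $\epsilon$, $d$, $C$, $R$ and $T$. A large
margin does reduce the cost of privacy, as Pathak and Raj expected, and
\eqref{eq:D} gives the size of the reduction.

Two questions remain open. Our algorithm searches an exponentially
large family, and we do not know what can be achieved in polynomial
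time. The lower bound for $D_1$ applies group privacy to large groups,
so the optimal dependence on $T$ under $(\epsilon,\delta)$-differential
privacy may be different.

\section*{Appendix}

Call a centered variable $\xi$ \emph{$\sigma$-subgaussian} if
$\mE e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. For independent
$\sigma_i$-subgaussian variables $\xi_i$, the inequalities of Hoeffding
and Bernstein~\cite{Ver18} give, with an absolute constant $c_0>0$,
\begin{align}
\Pr\Bigl[\Bigl|\sum_ia_i\xi_i\Bigr|>\delta\Bigr]
&\le2\exp\Bigl(-\frac{\delta^2}{2\sum_ia_i^2\sigma_i^2}\Bigr),
\label{eq:hoeff}\\
\Pr\Bigl[\Bigl|\sum_i(\xi_i^2-\mE\xi_i^2)\Bigr|>\delta\Bigr]
&\le2\exp\Bigl(-c_0\min\Bigl\{\frac{\delta^2}{\sum_i\sigma_i^4},
\frac{\delta}{\max_i\sigma_i^2}\Bigr\}\Bigr).\label{eq:bern}
\end{align}
A $1$-Lipschitz function of a standard Gaussian vector is
$1$-subgaussian after centering~\cite{BLM13}. A standard Gaussian
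$N\times m$ matrix $G$ with $N\ge m$ satisfies
$\Pr[\|G\|>\sqrt N+\sqrt m+s]\le e^{-s^2/2}$, and its least singular
value has mean at least $\sqrt N-\sqrt m$~\cite{DS01}.

\begin{lemma}\label{lem:bit}
Let $z\ne0$, and let $G$ be a standard Gaussian $m\times d$ matrix with
$m<d$. Put
\[ \hat z=\sqrt{\frac\pi2}\,\frac{\|z\|}{m}\,G^T\sign(Gz),\qquad
\sigma^2=\frac{\pi\|z\|^2}{2m}. \]
For a unit vector $x$, the error $\xi=(\hat z-z)^Tx$ is centered and
$\sigma$-subgaussian, and $\mE\xi^2=\sigma^2-(z^Tx)^2/m$. With
probability at least $1-e^{-d/2}$ we have $\|G\|\le3\sqrt d$, and then
$\|\hat z\|^2\le15\|z\|^2d/m$.
\end{lemma}
\begin{proof}
Let $\phi$ be the angle between $z$ and $x$. For a row $g$ of $G$, the
variable $\sign(g^Tz)\,g^Tx$ has the law of $|g_1|\cos\phi+g_2\sin\phi$
with independent standard normals $g_1,g_2$. This function is
$1$-Lipschitz, with mean $\sqrt{2/\pi}\cos\phi$ and second moment one.
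Averaging over the rows gives the claims about $\xi$. The last claim
follows from the tail bound for $\|G\|$ and
$\|\sign(Gz)\|=\sqrt m$. \qed
\end{proof}

\begin{lemma}\label{lem:code}
Fix $S$ and $\Phi\in\cG(R)$. With probability at least $1-\beta/4$ over
the matrices $G_{c,i}$, some pair $(f,g)\in\cF_0\times\cF_1$ has
$u(f,g)\le\err_1(\Phi,S)$.
\end{lemma}
\begin{proof}
Write $q_c(x)=x^T\Psi_cx+w_c^Tx+\kappa_c$, where
$\|w_c\|=\|2\Psi_c\mu_c\|\le2\tr\Psi_c$. The nonconstant part is at
most $3R$ in absolute value. Subtract $\min_c\kappa_c$ from all the
constants, cap them at $6R+1$, and call the new scores $\bar q_c$. If
$M_\Phi(x,y)\ge1$, then after the subtraction class $y$ has score at
most $3R$, so its constant is not capped. Every capped class has score
at least $3R+1$. Hence $M_{\bar q}(x,y)\ge1$.

It suffices to find $f\in\cF_0$ and $g\in\cF_1$ whose scores are within
$1/16$ of $\bar q$ for all classes and all instances of $S$. Indeed,
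$M_\Phi\ge1$ then implies $M_f\ge7/8$, and $M_f\ge7/8$ implies
$M_g\ge5/8$. We construct $g$, with failure probability at most
$\beta/8$, using
\[ m_0=\lceil15dR/T\rceil,\qquad\delta=1/100. \]
The construction of $f$ is the same with $m_0=0$ and no condition on
the weight. Consider one class and drop its index. Let
$\bar t=\max\{1,\tr\Psi\}$ and $\tau=\bar t^{1/3}$.

\smallskip\noindent\emph{Reducing the rank.} Let $(\lambda_j,e_j)$ be
the eigenpairs of $\Psi$. The \emph{heavy} vectors are
$\sqrt{\lambda_j}e_j$ for $\lambda_j>\tau$. There are at most $\tau^2$
of them. The \emph{light} vectors are $k_0=\lceil L\tau^2\rceil$
independent copies of
\[ k_0^{-1/2}\sum_{j:\lambda_j\le\tau}\pm\sqrt{\lambda_j}\,e_j \]
with uniform independent signs. Each has squared norm at most $\tau/L$.
List the nonzero heavy and light vectors as $z_1,z_2,\dots$. Their
squared norms add up to $\tr\Psi$, and $\mE\sum_iz_iz_i^T=\Psi$.

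For a light vector, $z_i^Tx$ is $\sqrt{\tau/k_0}$-subgaussian. By
\eqref{eq:bern}, the bound
\begin{equation}\label{eq:rank}
\Bigl|\sum_{i\ge1}(z_i^Tx)^2-x^T\Psi x\Bigr|\le\delta
\end{equation}
fails for a given $x$ with probability at most $2e^{-\Omega(L)}$. So we
can fix the signs, independently of the $G_{c,i}$, to make
\eqref{eq:rank} hold on all of $S$. For these $x$, the light vectors
contribute at most $\tau+\delta\le2\tau$ to the sum.

\smallskip\noindent\emph{Sketching.} Let $z_0=w$, and choose lengths
\[ m(z_i)=\begin{cases}
\lceil L\bar t^{\,2}\rceil&\text{if }i=0,\\
m_0+\lceil L\lambda_j^2\rceil&\text{if }z_i=\sqrt{\lambda_j}e_j
\text{ is heavy},\\
m_0+k_0&\text{if }z_i\text{ is light}.
\end{cases} \]
If $m(z_i)<d$, apply Lemma~\ref{lem:bit} with the first $m(z_i)$ rows
of $G_{c,i}$ to obtain $\hat z_i$, $\xi_i$ and $\sigma_i$. (If $w=0$,
use the multiplier $\alpha=0$.) Otherwise keep $\hat z_i=z_i$ explicit,
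with $\xi_i=\sigma_i=0$. The errors $\xi_i$ are independent.

We have $\sigma_0^2\le8/L$. For a heavy vector
$\sigma_i^2\le2/(L\lambda_j)$, and for a light vector
$\sigma_i^2\le2/(L^2\tau)$. In what follows, sums run over $i\ge1$.
Adding the heavy and light contributions gives, for $x$ in $S$,
\[ \sum\sigma_i^2(z_i^Tx)^2\le\frac6L,\quad
\sum\sigma_i^4\le\frac{12}{L^2},\quad
\sum\frac{(z_i^Tx)^2}{m(z_i)}\le\frac3L,\quad
\sum\sigma_i^2\le\frac{6\tau}{L}. \]
By Lemma~\ref{lem:bit},
\begin{multline*}
\sum(\hat z_i^Tx)^2-\sum\sigma_i^2-\sum(z_i^Tx)^2\\
=2\sum(z_i^Tx)\xi_i+\sum(\xi_i^2-\mE\xi_i^2)
-\sum_{i\text{ sketched}}\frac{(z_i^Tx)^2}{m(z_i)}.
\end{multline*}
The last sum is at most $\delta$. By \eqref{eq:hoeff} and
\eqref{eq:bern}, each of the other two terms, and also $\xi_0$, exceeds
$\delta$ in absolute value with probability at most $2e^{-\Omega(L)}$.
The bias $\sum\sigma_i^2$ does not depend on $x$, so we subtract it
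from the constant term of the score.

A class has at most $4LR$ vectors, and a vector is sketched only if
$d>L$. For large $K_1$, a union bound shows the following with
probability at least $1-\beta/8$. All these errors are at most $\delta$
for all classes and all instances of $S$, and every sketching matrix
has norm at most $3\sqrt d$. In that case the choice of $m_0$ gives
$\|\hat z_i\|^2\le(T/R)\|z_i\|^2$ for $i\ge1$, so the weight is at most
$T$.

\smallskip\noindent\emph{Rounding.} Round every multiplier $\alpha$,
explicit coordinate and constant toward zero to a multiple of $\zeta$.
All of them lie in $[-10R,10R]$. No norm increases, and each vector
moves by at most $3d\zeta$. Since $\|\hat z_i\|\le4\sqrt{dR}$ for
$i\ge1$, a score changes by $O(LR^{3/2}d^{3/2}\zeta)\le\delta$. The
total error in a score is at most $6\delta<1/16$.

\smallskip\noindent\emph{Counting bits.} A vector takes
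$O(L\min\{m(z_i),d\})$ bits. Put $\omega=\min\{R,\sqrt d\}$. For
$0\le\lambda\le R$ we have $\min\{\lambda^2,d\}\le\lambda\omega$. Hence
\[ \sum_{\lambda_j>\tau}\min\{\lambda_j^2,d\},\qquad
\tau^2\min\{\tau^2,d\},\qquad\min\{\bar t^{\,2},d\} \]
are each at most $\bar t\omega$. The class therefore takes
$O(L^3(m_0\bar t^{\,2/3}+\bar t\omega))$ bits. Because $C\le R$, we
have $\sum_c\bar t_c\le2R$, and by concavity
$\sum_c\bar t_c^{\,2/3}\le C^{1/3}(2R)^{2/3}$. The total length is
$O(L^3(D_1+R\omega))$ for $g$, and $O(L^3R\omega)$ for $f$.

If $Cd^2$ is the smaller quantity, we instead write $w$ and all $d$
vectors $\sqrt{\lambda_j}e_j$ explicitly, rounded toward zero. This
takes $O(LCd^2)$ bits, has weight at most $R$, and changes each score
by at most $\delta$. Thus $f\in\cF_0$ and $g\in\cF_1$. \qed
\end{proof}

\begin{lemma}\label{lem:cells}
Assume \eqref{eq:budget}. For all frames and sign matrices, the data of
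Section~\ref{sec:lower} are separable. If any Gaussian classifier fits
cell $(i,j)$ of block $k$, then
\[ Y_{ij}\,u_i^T(\Psi_{2k-1}-\Psi_{2k})\,v_j\ge3/4. \]
\end{lemma}
\begin{proof}
For block $k$, let $U$ and $V$ have columns $u_i$ and $v_j$. Split
$W=UYV^T+VY^TU^T$ into its positive and negative parts,
$W=W_{2k-1}-W_{2k}$. Each part has trace $\|Y\|_*\le A$, where
$A=a\sqrt b\ge1$. For $c\in\{2k-1,2k\}$ take
\[ \Psi_c=\tfrac32W_c+24A\,\nu_k\nu_k^T+\mathbf 1[c\ne1]\,e_0e_0^T,
\qquad\mu_c=\nu_k/\sqrt3,\qquad\theta_c=0. \]
For $c>2p$ take $\Psi_c=0$, $\mu_c=0$ and $\theta_c=8A+1$. The total
trace is at most $2p\cdot27A\le R$.

At an instance of block $k$ we have
$q_{2k-1}-q_{2k}=\frac32x^TWx=ss'Y_{ij}$, and both scores are at most
$A$. A class of another block has score at least $24A/12\ge A+1$, and a
class $c>2p$ has score $8A+1$. At the filler, class $1$ has score $8A$
and all the others have score $8A+1$. So every margin is at least one.

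Now take any Gaussian classifier, and sum $ss'(q_{2k-1}(x)-q_{2k}(x))$
over the four instances of a cell. Only the part that is bilinear in
$s$ and $s'$ survives, so the sum equals
$\frac83u_i^T(\Psi_{2k-1}-\Psi_{2k})v_j$. If the cell is fitted, then
$Y_{ij}$ times each of the four summands is at least $1/2$. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}
For each $r\ge1$ there is $Y\in\{\pm1\}^{r\times r}$ such that every
real matrix $X$ of rank at most $r/200$ has $Y_{ij}X_{ij}\le0$ in at
least $r^2/4$ positions.
\end{lemma}
\begin{proof}
For $r<200$ only $X=0$ qualifies. Otherwise, the entries of $X$ are
$r^2$ quadratic polynomials in $v=2r\lfloor r/200\rfloor\le r^2/100$
variables. By Warren's theorem in the form given in~\cite{Alon95},
$N\ge v$ polynomials of degree at most $k$ in $v$ variables have at
most $(8ekN/v)^v$ sign patterns in $\{-1,0,1\}^N$. Here this is at most
$(1600e)^{r^2/100}<e^{r^2/10}$. A uniformly random $Y$ agrees with a
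fixed pattern in more than $3r^2/4$ positions with probability at most
$e^{-r^2/8}$. A union bound completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $Y$ be as in Lemma~\ref{lem:rigid}, let $d'\ge8r$, and let
$0<t\le d'\sqrt r/1600$. Fix positive semidefinite $\Psi,\Psi'$ with
$\tr\Psi+\tr\Psi'\le t$. Let $Q=[U\ V]$ be a uniformly random
orthonormal frame of $2r$ vectors in $H$, and put
$X=U^T(\Psi-\Psi')V$. Then
\[ \Pr\bigl[Y_{ij}X_{ij}\ge\tfrac34\text{ in at least }\tfrac78r^2
\text{ positions}\bigr]\le\exp\Bigl(-\frac{d'r^{5/2}}{10^6\,t}\Bigr). \]
\end{lemma}
\begin{proof}
Compress both matrices to $H$, which we identify with $\mR^{d'}$. Let
$h=\lfloor r/600\rfloor$. Delete the $h$ largest terms from the
spectral decomposition of each matrix, leaving $B_1$ and $B_2$. The
matrix $B=B_1+B_2$ does not depend on $Q$, and
\[ \tr B\le t,\qquad\|B\|\le\frac{t}{h+1}\le\frac{600\,t}{r}. \]

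We first show that the event in the lemma implies
\begin{equation}\label{eq:mass}
\tr(Q^TBQ)\ge r^{3/2}/50.
\end{equation}
Let $X_1=U^T(B_1-B_2)V$. Form $X_2$ by deleting the $h$ largest terms
from the singular value decomposition of $X_1$. Then $X-X_2$ has rank
at most $3h\le r/200$. By Lemma~\ref{lem:rigid},
$Y_{ij}(X-X_2)_{ij}\le0$ in at least $r^2/4$ positions. In at least
$r^2/8$ of them we also have $Y_{ij}X_{ij}\ge3/4$, and so
$|(X_2)_{ij}|\ge3/4$. Hence
\[ \frac{9r^2}{128}\le\|X_2\|_F^2\le\|X_2\|\,\|X_2\|_*
\le\frac{\|X_1\|_*^2}{h+1}, \]
which gives $\|X_1\|_*\ge r^{3/2}/100$. For $l=1,2$,
\[ \|U^TB_lV\|_*\le\|B_l^{1/2}U\|_F\|B_l^{1/2}V\|_F
\le\tfrac12\tr(Q^TB_lQ). \]
Adding these two inequalities proves \eqref{eq:mass}.

It remains to bound the probability of \eqref{eq:mass}. Let $G$ be a
standard Gaussian $d'\times2r$ matrix. In its polar decomposition
$G=Q(G^TG)^{1/2}$, the frame $Q$ is uniform and independent of $G^TG$.
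By rotation invariance, $\mE(G^TG)^{1/2}=\rho I$, where
$\rho\ge\sqrt{d'}-\sqrt{2r}\ge\sqrt{d'}/2$. Thus $\mE[G\mid Q]=\rho Q$.

Take $s=r/(2400\,t)$, so that $s\|B\|\le1/4$. The function
$G\mapsto\exp(s\tr G^TBG)$ is convex, so Jensen's inequality gives
\[ \mE\,e^{s\rho^2\tr(Q^TBQ)}\le\mE\,e^{s\tr(G^TBG)}
=\det(I-2sB)^{-r}\le e^{4srt}. \]
The assumption on $t$ says that $4rt\le d'r^{3/2}/400$. By Markov's
inequality, \eqref{eq:mass} has probability at most
\[ \exp\Bigl(4srt-\frac{s\,d'r^{3/2}}{200}\Bigr)
\le\exp\Bigl(-\frac{s\,d'r^{3/2}}{400}\Bigr)
\le\exp\Bigl(-\frac{d'r^{5/2}}{10^6\,t}\Bigr). \]
\qed
\end{proof}

\end{document}
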